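# Smooth nonconvex Chebyshev bodies in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric projection onto a body with smooth boundary in a Hilbert space is known to be smooth, outside the body, up to the radius of prox-regularity. We show that prox-regularity cannot be replaced by Federer's original condition, the existence and uniqueness of nearest points. We construct in $\ell_2$ a hypersurface, arbitrarily $\mathcal C^\infty$-close to the unit sphere, in which every point of the space has exactly one nearest point. Its metric projection is discontinuous, but is of class $\mathcal C^\infty$ outside an arbitrarily small compact set. The hypersurface can be taken in any Gevrey class of order $s>1$. This is sharp among such examples: a Chebyshev set of $\ell_2$ is convex if its boundary is a real-analytic submanifold and its metric projection is continuous outside a closed $\sigma$-compact set.

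*Keywords:* Metric projection, Chebyshev set, Nonconvex body, Prox-regular set, Positive reach, Analytic submanifold

## 1. Introduction

In 2018, Correa, Salas and Thibault [5] extended a theorem of Holmes [7] on convex bodies to the closed bodies $S$ of a Hilbert space that satisfy two conditions:

(i) the boundary of $S$ is a $\mathcal C^{k+1}$-submanifold, with $k\ge1$;

(ii) $S$ is $r$-prox-regular.

They concluded that the metric projection $P_S$ is of class $\mathcal C^k$ on $\{0<d_S<r\}$. Converse results appear in [15,16]. Condition (ii) descends from Federer's notion of reach [6], whose definition is more elementary:

(ii′) every point $x$ with $d_S(x)<r$ has exactly one nearest point in $S$.

In $\mathbb R^n$ the two conditions are equivalent. Their equivalence in Hilbert spaces is recorded as unknown in [14]. For $r=+\infty$, condition (ii) means that $S$ is convex and (ii′) that $S$ is a *Chebyshev set*, so this case is the problem of Efimov, Stechkin and Klee [10]. Johnson [9], with a correction by Jiang [8], found a nonconvex Chebyshev set in an incomplete inner product space. The recent preprint [12] constructs one in $\ell_2$, with bounded convex complement.

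The main theorem of [12] makes no assertion on the regularity of the boundary. It therefore leaves open the question that matters for [5]: *does (ii′) imply (ii) once (i) is assumed?* In particular, must a Chebyshev body with smooth boundary be convex?

We answer negatively. There is a $\mathcal C^\infty$ hypersurface of $\ell_2$, as close to the unit sphere as we wish together with all its derivatives, such that both the hypersurface and its closed exterior are Chebyshev sets (Theorem 2.3). The projection onto the hypersurface is smooth outside a small compact set. By contrast, a Chebyshev set whose projection has only countably many discontinuities is convex, by a theorem of Balaganskii (see [3]).

Our second result is a convexity theorem. The example can be taken in every Gevrey class of order $s>1$, but no example with a compact singular set can be real-analytic (Theorem 2.4).

The construction does not use [12]. It has four steps.

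1. We look for a hypersurface $M=\{\|y\|^2=1+2\varphi(y)\}$ with $\varphi$ small and convex. It suffices that every level set of $\nabla\varphi$ meeting the enclosed body meets $M$ exactly once.
2. For a closed convex set $K$, we build a smooth convex function that vanishes exactly on $K$ and depends on finitely many coordinates above each positive level.
3. If the property in step 1 holds within $K$, we use the remaining coordinates to enlarge $K$ while keeping the property.
4. We add up the functions attached to an increasing sequence of such sets.

The idea of creating nearest points in unused coordinates goes back to Johnson [9]. The treatment of Chebyshev sets through convex functions goes back to Asplund [1].

Section 2 fixes the notation and states the two theorems. Section 3 carries out step 1, and Section 4 the remaining steps. Section 5 treats analytic boundaries, and Section 6 discusses the scope of the results.

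## 2. Nearest points and formulation of the results

Unless stated otherwise, $X$ is the real space $\ell_2$, with canonical basis $(e_n)$. We write $X_N=\operatorname{span}\{e_1,\dots,e_N\}$, denote by $\Pi_N$ the orthogonal projection onto $X_N$, and put $Q_N=\mathrm{id}-\Pi_N$. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and $B:=B(0,2)$. For a closed set $S$, we write $d_S$ for its distance function and $P_S(x)$ for the nearest point to $x$ in $S$, when there is exactly one.

**Definition 2.1.** A nonempty closed set $S$ is a *Chebyshev set* if $P_S$ is defined on all of $X$. Its *singular set* $\operatorname{Sing}(S)$ is then the closure of the set of discontinuity points of $P_S$.

A closed set $S$ is *$r$-prox-regular* if, for each unit proximal normal $\nu$ at a point $p\in S$ and each $t\in[0,r]$, the point $p$ is a nearest point to $p+t\nu$. We recall a classical result.

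**Theorem 2.2** (Vlasov, Asplund; see [1,3]). *A Chebyshev set of a Hilbert space with continuous metric projection is convex.*

Fix $s\in\,]1,2]$ and $\varepsilon\in\,]0,1/8]$. Let $\mathcal G$ be the space of $\mathcal C^\infty$ functions $\varphi:B\to\mathbb R$ whose gradient is sequentially weak-to-norm continuous on $B$ and for which
$$\|\varphi\|_s:=\sup_{k\ge0}\ \sup_{y\in B}\frac{\|D^k\varphi(y)\|}{(k!)^s}<+\infty .$$
This is a Banach space. Let $\mathcal P$ be the set of convex nonnegative $\varphi\in\mathcal G$ with $\|\varphi\|_s\le\varepsilon$. For $\varphi\in\mathcal P$, define on $B$
$$h_\varphi(y)=\tfrac12\|y\|^2-\tfrac12-\varphi(y),$$
and put
$$\Omega_\varphi=\{h_\varphi<0\},\qquad M_\varphi=\{h_\varphi=0\},\qquad C_\varphi=\{h_\varphi\le0\},\qquad S_\varphi=X\setminus\Omega_\varphi .$$
We drop the index when there is no ambiguity. We have
$$B[0,1]\subset C\subset B[0,1+\varepsilon],\qquad \|\nabla\varphi\|\le\varepsilon,\qquad \tfrac12\,\mathrm{id}\le D^2h\le \mathrm{id}. \tag{1}$$
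Moreover $\|\nabla h\|\ge1-\varepsilon$ on $M$. Hence $C$ is a bounded closed convex body, $S$ is a nonconvex closed body, and their common boundary $M$ is a $\mathcal C^\infty$ hypersurface.

**Theorem 2.3.** *For every $s\in\,]1,2]$ and $\varepsilon\in\,]0,1/8]$ there is $\varphi\in\mathcal P$ with the following properties, where $Z:=\nabla\varphi(M)$.*

(a) *$M$ and $S$ are Chebyshev sets, and both are $(1-\varepsilon)$-prox-regular.*

(b) *$Z$ is a compact subset of $B[0,\varepsilon]$, and $P_M$ is of class $\mathcal C^\infty$ on $X\setminus Z$.*

(c) *$\operatorname{Sing}(M)=\operatorname{Sing}(S)=Z$. For each $p\in M$, the set $P_M^{-1}(p)$ is the closed half-line starting at $\nabla\varphi(p)$ and passing through $p$.*

A set $A$ is a *real-analytic submanifold* if every point of $A$ has an open neighborhood $U$ with a real-analytic diffeomorphism $\chi:U\to\chi(U)\subset X$ such that $\chi(U\cap A)=\chi(U)\cap Y$ for some closed subspace $Y$. The codimension is arbitrary.

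**Theorem 2.4.** *Let $S\subset\ell_2$ be a Chebyshev set whose boundary is a real-analytic submanifold. If $\operatorname{Sing}(S)$ is a countable union of compact sets, then $S$ is convex.*

## 3. Metric projection onto convex perturbations of the sphere

We begin with two elementary facts.

**Lemma 3.1.** (a) *Let $g:B\to\mathbb R$ be convex and differentiable. The level sets of $\nabla g$ are convex, and $\nabla g(y)=\nabla g(y')$ if and only if $g$ is affine on $[y,y']$.*

(b) *If $\varphi\in\mathcal P$ and $A\subset C$ is closed, then $\overline{\operatorname{conv}}(A)\cap M=A\cap M$.*

**Proof.** (a) The set $\{\nabla g=x\}$ is the set of minimizers of $g-\langle x,\cdot\rangle$. It is therefore convex, and $g$ is affine on it. Conversely, let $g$ be affine on $[y,y']$ and let $x$ be its gradient at the midpoint. Then $g-\langle x,\cdot\rangle$ is affine on the segment and minimal at the midpoint, so $y$ and $y'$ are minimizers too.

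(b) Let $p\in M\setminus A$ and $\eta=d_A(p)>0$. By (1), every $y\in A$ satisfies
$$0\ge h(y)\ge\langle\nabla h(p),y-p\rangle+\eta^2/4 .$$
So $A$ lies in a closed half-space that does not contain $p$. □

The next proposition reduces Theorem 2.3 to a property of $\nabla\varphi$.

**Proposition 3.2.** *Let $\varphi\in\mathcal P$. If $\nabla\varphi$ maps $M$ bijectively onto $\nabla\varphi(C)$, then assertions (a), (b) and (c) of Theorem 2.3 hold.*

**Proof.** The set $Z=\nabla\varphi(C)\subset B[0,\varepsilon]$ is compact, because $C$ is weakly sequentially compact.

*Nearest points.* Put $\Psi(y)=\max\{\frac12\|y\|^2,\frac12+\varphi(y)\}$ on $B$, and $\Psi(y)=\frac12\|y\|^2$ outside $B$. This function is convex on $B$ and equals $\frac12\|\cdot\|^2$ outside $C$. It is thus locally convex, hence convex on $X$. Its subdifferential is
$$\partial\Psi(y)=\begin{cases}\{\nabla\varphi(y)\}&\text{if }y\in\Omega,\\ [\nabla\varphi(y),y]&\text{if }y\in M,\\ \{y\}&\text{if }y\notin C.\end{cases}\tag{2}$$
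For $x\in X$, the set $R(x)=\{y:x\in\partial\Psi(y)\}$ of minimizers of $\Psi-\langle x,\cdot\rangle$ is nonempty and convex. For $y\in S$ we have
$$\Psi(y)-\langle x,y\rangle=\tfrac12\|y-x\|^2-\tfrac12\|x\|^2.$$
So if $R(x)\cap S$ is nonempty, it is the set of nearest points to $x$ in $S$.

If $x\notin Z$, then $R(x)\subset S$ by (2). Being a convex subset of a sphere centered at $x$, the set $R(x)$ is a singleton.

If $x\in Z$, write $x=\nabla\varphi(p)$ with $p\in M$. Then $p\in R(x)$. Let $y\in R(x)\cap S$. Since $x\in C$, formula (2) excludes $y\notin C$, so $y\in M$. It follows that $\varphi(y)-\langle x,y\rangle=\varphi(p)-\langle x,p\rangle$, which is the minimum of $\varphi-\langle x,\cdot\rangle$. Hence $\nabla\varphi(y)=x$, and $y=p$ by injectivity.

Thus $S$ is a Chebyshev set. So is $M$, with $P_M=P_S$ on $C$ and $P_M=P_C$ outside $C$.

*Normal half-lines.* For $p\in M$ and $t\ge0$, put
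$$\mathcal E(p,t)=tp+(1-t)\nabla\varphi(p)=p+(t-1)\nabla h(p).$$
We have $P_M(\mathcal E(p,t))=p$. For $t\le1$ this follows from (2), and for $t\ge1$ from the convexity of $C$. The same two facts show that every $x$ equals $\mathcal E(P_M(x),t)$ for some $t\ge0$. This identifies the sets $P_M^{-1}(p)$. Since $\|\nabla h(p)\|\ge1-\varepsilon$, it also gives the prox-regularity of $M$ and $S$.

*Smoothness.* For $t>0$, $v\perp\nabla h(p)$ and $\tau\in\mathbb R$,
$$D\mathcal E(p,t)(v,\tau)=\big(\mathrm{id}+(t-1)D^2h(p)\big)v+\tau\nabla h(p).$$
By (1), the operator in parentheses is at least $\min\{t,1\}\,\mathrm{id}$. Its compression to $\nabla h(p)^\perp$ is therefore invertible, and $D\mathcal E(p,t)$ is an isomorphism. Every $x\notin Z$ is of the form $\mathcal E(p,t)$ with $t>0$. The inverse function theorem shows that $P_M$ is of class $\mathcal C^\infty$ near $x$. In particular, $P_S$ is continuous outside $Z$.

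*Discontinuity.* Let $y\in\Omega$, and choose $r_n>0$ with $p_n:=y+r_ne_n\in M$. Then $p_n\rightharpoonup y$, so $\nabla\varphi(p_n)\to\nabla\varphi(y)$. The nearest point to $\nabla\varphi(p_n)$ is $p_n$, and $(p_n)$ does not converge to a point of $M$. So both projections are discontinuous at every point of $\nabla\varphi(\Omega)$, which is dense in $Z$. □

## 4. Existence of smooth Chebyshev bodies

Fix $\sigma\in\,]1,s[$. A smooth function on an open subset of $\mathbb R^N$ is *Gevrey of order $\sigma$* if on each compact set its derivatives satisfy $\|D^kg\|\le c^{k+1}(k!)^\sigma$ for some $c$ and all $k$. This class is stable under sums, products and composition, and the implicit function theorem holds in it [11]. Since $\sigma<s$, a Gevrey function of order $\sigma$ on $X_N$, composed with $\Pi_N$, belongs to $\mathcal G$.

Let $\theta:\mathbb R\to\mathbb R$ be the smooth function with $\theta=0$ on $]-\infty,0]$ and $\theta''(t)=\exp(-t^{-1/(\sigma-1)})$ for $t>0$. It is convex, nondecreasing, unbounded and Gevrey of order $\sigma$.

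Azagra and Ferrera [2] constructed smooth convex functions with a prescribed set of minimizers. We need the additional property (c) below. We obtain it from the device behind Kuiper's smooth norm on $c_0$ (see [4]).

**Lemma 4.1.** *Let $K$ be a nonempty closed convex subset of $X$ contained in $B$. There is a convex nonnegative $g\in\mathcal G$, of arbitrarily small norm, such that:*

(a) *$g^{-1}(0)=K$;*

(b) *if $g$ is affine on $[y,y']$, then $g(y)=g(y')$;*

(c) *for each $t>0$ there is $N$ such that $g(y')=g(y)$ whenever $y,y'\in B$, $g(y)\ge t$ and $\Pi_Ny'=\Pi_Ny$.*

**Proof.** Let $(a_j)$ be a sequence of finitely supported vectors that is dense in the unit sphere, and put
$$\ell_j(y)=\frac1{4j}\Big(\langle a_j,y\rangle-\sup_K\langle a_j,\cdot\rangle\Big).$$
Then $K=\bigcap_j\{\ell_j\le0\}$, and $\ell_j\le1/j$ on $B$. For $y\in B$ define
$$\psi(y)=\inf\Big\{t>0:\ \sum_{j\ge1}\theta\big(\ell_j(y)/t-1\big)\le1\Big\}.$$
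The sum is locally finite and nonincreasing in $t>0$. Each function $(y,t)\mapsto t\,\theta(\ell_j(y)/t-1)$ is convex, so the inequality defines a convex set of pairs $(y,t)$. Hence $\psi$ is convex. Also $0\le\psi\le1$ and $\psi^{-1}(0)=K$.

Define $\psi_m$ on $X$ by the same formula, with the sum restricted to $j\le m$. It is a finite convex function of finitely many coordinates, hence continuous. Where $\psi_m>0$, the restricted sum equals $1$ at $t=\psi_m(y)$ and has a negative derivative in $t$ there. So $\psi_m$ is Gevrey of order $\sigma$ on $\{\psi_m>0\}$. Consequently $g_m:=\theta(\psi_m-1/m)$ is convex and belongs to $\mathcal G$.

For $y\in B$ and $t\ge1/m$, the terms with $j>m$ vanish. Therefore
$$\max\{\psi,1/m\}=\max\{\psi_m,1/m\}\quad\text{on }B. \tag{3}$$
Choose $c_m>0$ with $\sum c_m(1+\|g_m\|_s)$ as small as desired, and put $g=\sum c_mg_m$. By (3),
$$g=\Theta\circ\psi,\qquad\text{where }\ \Theta(t)=\sum_m c_m\,\theta(t-1/m).$$
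The function $\Theta$ is continuous, strictly increasing and strictly convex on $[0,+\infty[$, with $\Theta(0)=0$. This gives (a). If $\psi(y)\ne\psi(y')$, it also gives $g(\frac{y+y'}2)<\frac12(g(y)+g(y'))$, which proves (b).

For (c), choose $m$ with $\Theta(1/m)<t$ and $N$ with $a_1,\dots,a_m\in X_N$. If $g(y)\ge t$, then $\psi(y)>1/m$. By (3), $\psi_m(y')=\psi_m(y)=\psi(y)>1/m$, and by (3) again $\psi(y')=\psi(y)$. □

**Definition 4.2.** Let $\varphi\in\mathcal P$. A nonempty closed convex set $K\subset C_\varphi$ is *admissible for $\varphi$* if

- $\nabla\varphi$ maps $K\cap M_\varphi$ bijectively onto $\nabla\varphi(K)$, and
- $K\cap M_\varphi$ contains no finitely supported vector.

Admissibility depends only on the values of $\varphi$ and $\nabla\varphi$ on $K$. It is therefore preserved when $\varphi$ is replaced by some $\tilde\varphi\in\mathcal P$ with $\tilde\varphi\ge\varphi$ on $B$ and $\tilde\varphi=\varphi$ on $K$.

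The following lemma is the main step of the construction.

**Lemma 4.3.** *Let $g_1,\dots,g_n$ be functions given by Lemma 4.1 for sets $K_1\subset\dots\subset K_n=K$. Assume that $\varphi=g_1+\dots+g_n$ belongs to $\mathcal P$ and that $K$ is admissible for $\varphi$. Then, for every $\delta>0$, some set $K'$ containing $K\cup\{h\le-\delta\}$ is admissible for $\varphi$.*

**Proof.** Put $W_0=\emptyset$ and, for $k\ge1$,
$$W_k=\{y\in B:\ g_i(y)\ge1/k\ \text{ for }i=1,\dots,n\}.$$
These sets increase, are closed in $B$ and are disjoint from $K$. Their interiors cover $B\setminus K$.

If $\nabla\varphi(y)=\nabla\varphi(y')$, then $\varphi$ is affine on $[y,y']$, and so is each convex summand $g_i$. By Lemma 4.1(b),
$$y\in W_k,\quad \nabla\varphi(y')=\nabla\varphi(y)\quad\Longrightarrow\quad y'\in W_k. \tag{4}$$
By Lemmas 4.1(c) and 3.1(a), there are integers $N_1<N_2<\cdots$ such that, for $y\in W_k$ and $y'\in B$,
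$$\Pi_{N_k}y'=\Pi_{N_k}y\quad\Longrightarrow\quad y'\in W_k,\quad \varphi(y')=\varphi(y),\quad \nabla\varphi(y')=\nabla\varphi(y). \tag{5}$$

Let $A_0=\overline{\operatorname{conv}}(K\cup\{h\le-\delta\})$. We construct inductively closed sets $T_k\subset M\cap(W_k\setminus W_{k-1})$ containing no finitely supported vector, and put $A_k=\overline{\operatorname{conv}}(A_{k-1}\cup T_k)$. By Lemma 3.1(b),
$$A_k\cap M=(K\cap M)\cup T_1\cup\dots\cup T_k .$$
Suppose that $A_{k-1}$ has been constructed, and write $N=N_k$.

*Step 1: room in the remaining coordinates.* Since $A_{k-1}$ is weakly compact, $\Pi_N(A_{k-1})$ is a compact convex subset of $B$. So
$$E=\Pi_N(A_{k-1})\cap W_k$$
is compact. Let $q=\Pi_Ny\in E$ with $y\in A_{k-1}$. By (5),
$$h(q)=h(y)-\tfrac12\|y-q\|^2\le0 .$$
Equality would make $y=q$ a finitely supported point of $A_{k-1}\cap M$, which is impossible. Thus $r(q):=\sqrt{-2h(q)}$ is continuous and positive on $E$.

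For a unit vector $w\perp X_N$ we have $\|q+r(q)w\|^2=1+2\varphi(q)<4$. So (5) applies and gives
$$q+r(q)w\in M,\qquad \nabla\varphi(q+r(q)w)=\nabla\varphi(q). \tag{6}$$

*Step 2: one point in each fiber.* By (4) and Lemma 3.1(a), the fibers of $\nabla\varphi|_E$ are compact and convex. Each is either contained in $W_{k-1}$ or disjoint from it. Let $G$ consist of the points of least norm of the fibers disjoint from $W_{k-1}$.

Then $E\setminus G=\bigcup_{i\ge1}L_i$, where $L_1=E\cap W_{k-1}$ and, for $i\ge2$,
$$L_i=\{q\in E:\ \exists\, q'\in E,\ \ \nabla\varphi(q')=\nabla\varphi(q),\ \ \|q'\|\le\|q\|-1/i\}.$$
Each $L_i$ is compact.

*Step 3: lifting $G$ to a closed subset of $M$.* We adapt Kuratowski's closed embedding of a $G_\delta$ set. Split $X_N^\perp$ into mutually orthogonal infinite-dimensional coordinate subspaces $Y_i$, $i\ge1$. In the unit sphere of $Y_i$, choose a continuous curve $\gamma_i$ on $[0,+\infty[$ with $\gamma_i(t)\rightharpoonup0$ as $t\to+\infty$. Circular arcs joining consecutive basis vectors will do. For $q\in G$ put
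$$w(q)=\sum_{i\ge1}2^{-i/2}\,\gamma_i\big(1/d_{L_i}(q)\big),$$
with $1/d_\emptyset=0$. The map $w$ is continuous on $G$, and its values are unit vectors with infinite support. Define
$$T_k=\{q+r(q)w(q):\ q\in G\}.$$
By (6) and (4), $T_k\subset M\cap(W_k\setminus W_{k-1})$, and $\nabla\varphi$ is injective on $T_k$.

To see that $T_k$ is closed, let $q_m+r(q_m)w(q_m)$ converge, with $q_m\in G$. Then $q_m\to q\in E$. Since $r(q)>0$, the sequence $w(q_m)$ converges in norm. If $q$ belonged to some $L_i$, the $Y_i$-components of $w(q_m)$ would tend weakly to $0$ while having norm $2^{-i/2}$, a contradiction. So $q\in G$, and the limit is $q+r(q)w(q)\in T_k$. This completes the induction.

*Step 4: the limit set.* Let $K'$ be the closure of $\bigcup_kA_k$. It is a closed convex subset of $C$. Since $\Pi_{N_l}(T_l)\subset\Pi_{N_l}(A_{l-1})$, we have $\Pi_{N_l}(A_l)=\Pi_{N_l}(A_{l-1})$ for every $l$. Applying $\Pi_{N_k}$ for $l\ge k$ and using compactness, we obtain
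$$\Pi_{N_k}(K')=\Pi_{N_k}(A_{k-1})\qquad(k\ge1). \tag{7}$$
Every point of $B\setminus K$ has a neighborhood contained in some $W_l$, and this neighborhood misses $T_k$ for $k>l$. So $K\cup\bigcup_kT_k$ is closed, and Lemma 3.1(b) gives
$$K'\cap M=(K\cap M)\cup\bigcup_kT_k .$$
This set contains no finitely supported vector. By (4), two of its points with the same gradient lie both in $K$ or both in the same $T_k$. In either case they coincide.

Finally, let $y\in K'$. If $y\in K$, then $\nabla\varphi(y)\in\nabla\varphi(K\cap M)$. Otherwise $y\in W_k\setminus W_{k-1}$ for some $k$. By (5) and (7), $\Pi_{N_k}y$ belongs to the set $E$ of stage $k$ and has the same gradient as $y$. By (4), its fiber is disjoint from $W_{k-1}$, so it contains a point of $G$. By (6), $\nabla\varphi(y)\in\nabla\varphi(T_k)$. Thus $K'$ is admissible. □

**Proof of Theorem 2.3.** Put $\varphi_0=0$ and $K_1=\{p_1\}$, where $p_1$ is a unit vector with infinite support. Then $K_1$ is admissible for $\varphi_0$.

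Suppose that $K_n$ is admissible for $\varphi_{n-1}=g_1+\dots+g_{n-1}$. Take $g_n$ from Lemma 4.1 for $K_n$, with $\|g_n\|_s\le2^{-n}\varepsilon$, and put $\varphi_n=\varphi_{n-1}+g_n\in\mathcal P$. The set $K_n$ remains admissible for $\varphi_n$. Lemma 4.3 provides a set
$$K_{n+1}\supset K_n\cup\{h_{\varphi_n}\le-1/n\}$$
that is admissible for $\varphi_n$.

Let $\varphi=\sum_ng_n\in\mathcal P$. The function $\varphi-\varphi_{n-1}$ is nonnegative and vanishes on $K_n$, so every $K_n$ is admissible for $\varphi$. Since $h_{\varphi_n}\to h_\varphi$, we have $\Omega_\varphi\subset\bigcup_nK_n$. Hence $\nabla\varphi(M_\varphi)=\nabla\varphi(C_\varphi)$.

Suppose that two distinct points $p,p'\in M_\varphi$ have the same gradient. Their midpoint lies in $\Omega_\varphi$ by (1), hence in some $K_n$. The function $\varphi$ is affine on $[p,p']$, and so is its convex summand $g_n$. As $g_n$ is nonnegative and vanishes at the midpoint, it vanishes at $p$ and $p'$. Thus $p,p'\in K_n\cap M_\varphi$, contrary to admissibility.

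So $\nabla\varphi$ maps $M_\varphi$ bijectively onto $\nabla\varphi(C_\varphi)$, and Proposition 3.2 applies. □

We can now answer the question of the introduction in every infinite dimension.

**Corollary 4.4.** *Every infinite-dimensional real Hilbert space contains a nonconvex closed body with $\mathcal C^\infty$ boundary such that both the body and its boundary are Chebyshev sets. Both are $r$-prox-regular for some $r>0$, and both have discontinuous metric projections.*

**Proof.** Write the space as an orthogonal sum $\ell_2\oplus Y$, and take $S\times Y$ and $M\times Y$. □

Ficken's inversion (see [10]) gives the counterpart for farthest points.

**Corollary 4.5.** *There is a bounded closed $\mathcal C^\infty$ hypersurface of $\ell_2$ in which every point of $\ell_2$ has exactly one farthest point.*

**Proof.** Take $\{p/\|p\|^2:p\in M\}$. For $x\in X$,
$$\Big\|x-\frac p{\|p\|^2}\Big\|^2=\|x\|^2+\frac{1-2\langle x,p\rangle}{\|p\|^2}.$$
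The supremum $\lambda$ of the last quotient over $M$ is finite. It is positive, since $M$ meets every ray from the origin. The function $\lambda\|p\|^2+2\langle x,p\rangle-1$ has infimum $0$ on $M$, and it differs from $\lambda\|p+x/\lambda\|^2$ by a constant. So the supremum is attained exactly at $p=P_M(-x/\lambda)$. □

## 5. Chebyshev sets with analytic boundary

In this section $S$ is an arbitrary Chebyshev set of $X$. We write $P=P_S$, $d=d_S$ and $Z=\operatorname{Sing}(S)$. Following Asplund [1], consider the continuous convex function
$$f(x)=\tfrac12\|x\|^2-\tfrac12d(x)^2=\sup_{y\in S}\Big(\langle x,y\rangle-\tfrac12\|y\|^2\Big),$$
and put $F(x)=\partial f(x)$. The next lemma is classical. Part (d) is a local form of Vlasov's argument (see [3,13]). We include the short proofs.

**Lemma 5.1.** (a) *$P(x)\in F(x)\subset B[x,d(x)]$. In particular, $P(x)$ is an extreme point of $F(x)$.*

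(b) *If $y_n\in S$, $\|y_n-x\|\to d(x)$ and $y_n\rightharpoonup y$, then $y\in F(x)$.*

(c) *$P$ is continuous at $x$ if and only if $F(x)$ is a singleton. In that case $f$ is Fréchet differentiable at $x$, and for every $\eta>0$ we have $F(x')\subset B[P(x),\eta]$ for all $x'$ near $x$.*

(d) *If $x\notin S\cup Z$, then $P\big(x+t(x-P(x))\big)=P(x)$ for some $t>0$.*

**Proof.** (a) The supremum defining $f(x)$ is attained at $P(x)$, so $P(x)\in F(x)$. Since $d$ is $1$-Lipschitz, $f'(x;v)\le\langle x,v\rangle+d(x)\|v\|$ for all $v$. This gives the inclusion.

(b) Pass to the limit in $f(x')\ge\langle x'-x,y_n\rangle+\frac12\|x\|^2-\frac12\|y_n-x\|^2$.

(c) Let $F(x)=\{P(x)\}$ and $x_n\to x$. Then $\|P(x_n)-x\|\to d(x)$, so $P(x_n)\rightharpoonup P(x)$ by (b). The convergence of the distances makes this convergence strong. Conversely, if $\|P-P(x)\|\le\eta$ on an open ball around $x$, then $f-\langle P(x),\cdot\rangle$ is $\eta$-Lipschitz on that ball, by (a). This gives the remaining assertions.

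(d) Put $p=P(x)$ and choose $\rho>0$ with $B[x,\rho]\cap(S\cup Z)=\emptyset$. By (c), $d$ is differentiable on this ball with $\|\nabla d\|=1$. For $c\in\,]0,1[$, Ekeland's principle gives $v\in B[x,\rho]$ such that
$$d(v)\ge d(x)+c\|v-x\|,\qquad d(v')\le d(v)+c\|v'-v\|\quad\text{for all }v'\in B[x,\rho].$$
The second inequality forces $\|v-x\|=\rho$. Hence $\|v-p\|\ge d(v)\ge d(x)+c\rho$. As $c\to1$, it follows that $v\to v_*:=x+\rho(x-p)/d(x)$. Thus $d(v_*)\ge d(x)+\rho=\|v_*-p\|$, that is, $P(v_*)=p$. □

The next lemma is where compactness enters. Near a compact piece of $Z$, it shows that $S$ asymptotically contains the part of a round sphere lying over $F(x)$.

**Lemma 5.2.** *Let $x\in Z$ have a compact neighborhood $Z_0$ in $Z$. Let $y\in F(x)$ and $r>0$ satisfy $\|y-x\|^2+r^2=d(x)^2$. Then there are $\zeta_n\in Z$ with*
$$\zeta_n\to x\qquad\text{and}\qquad \|P(\zeta_n)-y-re_{n+1}\|\to0 .$$
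*In particular, $d_{\operatorname{bd}S}(y+re_n)\to0$.*

**Proof.** By compactness, $\eta_n:=\max_{z\in Z_0}\|Q_nz\|\to0$. Choose $\lambda_n>0$ with $\lambda_n\to0$ and $\eta_n/\lambda_n\to0$. Let $x_n$ minimize
$$J(v)=f(v)-\langle y,v\rangle+\tfrac12\|v-x\|^2$$
on the affine space $\lambda_ne_{n+1}+X_n$. Since $y\in\partial f(x)$,
$$J(x)+\tfrac12\|x_n-x\|^2\le J(x_n)\le J(\Pi_nx+\lambda_ne_{n+1})\to J(x).$$
So $x_n\to x$. From now on $n$ is large. As $\|Q_nx_n\|=\lambda_n>\eta_n$, we have $x_n\notin Z_0$, hence $x_n\notin Z$. Thus $f$ is differentiable at $x_n$, with gradient $p_n:=P(x_n)$, and
$$\Pi_n(p_n-y+x_n-x)=0 .$$
Together with $\|p_n-x\|\to d(x)$, this gives
$$\Pi_np_n\to y,\qquad \|Q_np_n\|\to r,\qquad p_n\rightharpoonup y. \tag{8}$$

Let $I_n$ be the set of $t\ge0$ such that $P(x_n+t(x_n-p_n))=p_n$. It is closed and contains $0$. For $t\in I_n$, the point $p:=P(x)$ is at least as far as $p_n$ from $x_n+t(x_n-p_n)$. Expanding the squares,
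$$\|p-x_n\|^2-d(x_n)^2\ \ge\ 2t\,\big(d(x_n)^2-\langle p-x_n,p_n-x_n\rangle\big).$$
The left side tends to $0$. The factor in parentheses tends to $d(x)^2-\langle p-x,y-x\rangle$, which is positive because $\|y-x\|<d(x)$. Hence $t_n:=\max I_n$ exists and tends to $0$.

Put $\zeta_n=x_n+t_n(x_n-p_n)$. Then $\zeta_n\to x$, $\zeta_n\notin S$ and $P(\zeta_n)=p_n\in\operatorname{bd}S$. By Lemma 5.1(d) and the maximality of $t_n$, we have $\zeta_n\in Z$. Therefore $\zeta_n\in Z_0$ and $t_n>0$, and
$$\frac{t_n}{\lambda_n}\,Q_np_n-e_{n+1}=t_ne_{n+1}-\frac{Q_n\zeta_n}{\lambda_n}\longrightarrow0 .$$
Consequently $Q_np_n/\|Q_np_n\|-e_{n+1}\to0$, and (8) gives the conclusion. □

Analyticity allows such pieces of spheres to be continued. We give $X\times\mathbb R$ its Hilbert norm.

**Lemma 5.3.** *Assume that $\operatorname{bd}S$ is a real-analytic submanifold, and let $p_0\in\operatorname{bd}S$. There is $\rho>0$ with the following property. Let $\Sigma\subset X\times\mathbb R$ be a round sphere of dimension $1$ or $2$, and put $\Sigma_\rho=\Sigma\cap B((p_0,0),\rho)$. If*
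$$d_{\operatorname{bd}S}(y+re_n)\to0 \tag{9}$$
*holds for all $(y,r)$ in a nonempty open subset of $\Sigma_\rho$, then it holds for all $(y,r)\in\Sigma_\rho$.*

**Proof.** Take an analytic chart $\chi$ at $p_0$ with model subspace $Y$, and put $u=d_Y^2\circ\chi$. This function is real-analytic. Since $\chi$ is locally bi-Lipschitz, $u$ lies between two positive multiples of $d_{\operatorname{bd}S}^2$ near $p_0$. Choose $\rho$ so that this holds on $B(p_0,2\rho)$, and so that $u$ has a bounded holomorphic extension to the corresponding ball of the complexification of $X$.

Consider the functions $u_n(y,r)=u(y+re_n)$ on the complexified affine hull of $\Sigma$, which is finite-dimensional. They are holomorphic and uniformly bounded on a fixed neighborhood of $\Sigma_\rho$. By Montel's theorem, every subsequence has a further subsequence with a holomorphic limit. This limit vanishes on a nonempty open subset of $\Sigma_\rho$. The set $\Sigma_\rho$ is a spherical cap or the whole sphere, hence a connected analytic manifold, so the limit vanishes on all of it. Thus $u_n\to0$ on $\Sigma_\rho$. □

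**Proof of Theorem 2.4.** Suppose that $S$ is not convex. By Theorem 2.2, $Z\neq\emptyset$. By Baire's theorem, there is a nonempty relatively open set $V\subset Z$ with compact closure. Lemma 5.2 applies at every point of $V$.

*Step 1: for $x\in V$, the set $F(x)$ is a point or a segment.* Otherwise $F(x)$ contains a nondegenerate triangle with vertex $p=P(x)\in\operatorname{bd}S$. Let $L$ be the plane of this triangle. The relative interior of the triangle lies in $B(x,d(x))$, so
$$\Sigma=\{(y,r)\in L\times\mathbb R:\ \|y-x\|^2+r^2=d(x)^2\}$$
is a two-dimensional sphere through $(p,0)$.

By Lemma 5.2, (9) holds at the points of $\Sigma$ with $r>0$ that lie over the relative interior of the triangle. These points form an open subset of $\Sigma$ whose closure contains $(p,0)$. By Lemma 5.3, (9) holds on a neighborhood of $(p,0)$ in $\Sigma$. Taking $r=0$, we find an arc of points of $S$ at distance $d(x)$ from $x$. This contradicts uniqueness.

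*Step 2: $F(x_0)$ is a singleton for some $x_0\in V$.* The functions
$$\alpha_k(x)=\max_{F(x)}\langle e_k,\cdot\rangle=f'(x;e_k),\qquad \beta_k(x)=\min_{F(x)}\langle e_k,\cdot\rangle=-f'(x;-e_k)$$
are upper and lower semicontinuous, respectively. As $V$ is a Baire space, there is $x_0\in V$ at which all their restrictions to $V$ are continuous.

Suppose that $F(x_0)$ is a nondegenerate segment. Let $y$ be its midpoint, which lies in $B(x_0,d(x_0))$, and choose $k$ with $\beta_k(x_0)<\alpha_k(x_0)$. Lemma 5.2 gives $\zeta_n\in V$ with $\zeta_n\to x_0$ and $P(\zeta_n)\rightharpoonup y$. By Step 1 and Lemma 5.1(a), $P(\zeta_n)$ is an endpoint of the possibly degenerate segment $F(\zeta_n)$. So
$$\langle e_k,P(\zeta_n)\rangle\in\{\alpha_k(\zeta_n),\beta_k(\zeta_n)\}.$$
In the limit, $\langle e_k,y\rangle$ equals $\alpha_k(x_0)$ or $\beta_k(x_0)$. This is impossible, since it is their mean. Hence $F(x_0)=\{p_0\}$, with $p_0=P(x_0)$.

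*Step 3: a second nearest point.* The point $x_0$ is a limit of discontinuity points $x\in V$ of $P$. These lie outside $S$, and $P$ is continuous at $x_0$, so $p_0\in\operatorname{bd}S$. Let $\rho$ be given by Lemma 5.3 at $p_0$.

For such a point $x$, the set $F(x)$ is a nondegenerate segment, by Lemma 5.1(c) and Step 1. Let $L$ be the line containing it, and define the circle $\Sigma$ by the formula of Step 1. Consider its closed subset
$$\Gamma=\{(y,r)\in\Sigma:\ y\in F(x)\}.$$
Given $\eta>0$, we have $F(x)\subset B[p_0,\eta]$ if $x$ is close enough to $x_0$. For $(y,r)\in\Gamma$ we then get
$$r^2=\|P(x)-x\|^2-\|y-x\|^2\le4\eta\,d(x).$$
We may therefore fix $x$ so that $\Gamma\subset\Sigma_\rho$.

By Lemma 5.2, (9) holds on a nonempty open arc of $\Gamma$. By Lemma 5.3, it holds on all of $\Sigma_\rho$. So for each $(y,r)\in\Sigma_\rho$ there are $y_n\in S$ with $y_n-y-re_n\to0$. They satisfy $y_n\rightharpoonup y$ and $\|y_n-x\|\to d(x)$, and Lemma 5.1(b) gives $y\in F(x)$.

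Thus $\Sigma_\rho=\Gamma$ is nonempty, open and closed in $\Sigma$, so it is the whole circle. Then (9) holds at both points of $\Sigma$ with $r=0$. These are two distinct nearest points to $x$ in $S$, a contradiction. □

## 6. Final comments

For the body $S$ of Theorem 2.3, condition (i) holds for every $k$ and condition (ii′) holds with $r=+\infty$. Yet every normal ray entering $\Omega$ meets the singular set, at distance at most $1+2\varepsilon$ from its foot. So prox-regularity cannot be weakened to (ii′) in the results of [5], either for bodies (Corollary 4.6 there) or for submanifolds (Corollary 5.4 there). Nor can convexity be weakened to the Chebyshev property in Holmes' theorem.

The restriction $s>1$ in Theorem 2.3 is necessary. If $\|\varphi\|_1<+\infty$, then $M_\varphi$ is real-analytic. Assertions (a), (b) and (c) would then make $S_\varphi$ a nonconvex Chebyshev set with analytic boundary and compact singular set, which Theorem 2.4 forbids.

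Two limitations should be noted. First, in nonseparable spaces the examples of Corollary 4.4 are cylinders, so their boundaries are unbounded and their singular sets are not compact. Second, we have not removed the hypothesis on the singular set in Theorem 2.4. Its proof shows that a nonconvex Chebyshev set of $\ell_2$ with analytic boundary would have a singular set in which no point has a compact neighborhood. We do not know whether such a set exists.
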